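# Too Much Gossip: A Sharp Phase-Length Threshold for Insert-Eliminate Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gossiping Insert-Eliminate (GosInE) algorithm, $N$ agents divide the exploration of a $K$-armed bandit among themselves and periodically recommend the arm they played most in the last phase. Existing analyses show that very few recommendations suffice. We ask whether there can be too many, and find a sharp threshold. Suppose that the arm means are distinct and that phases have length about $c\ln\ln t$ at time $t$. Each suboptimal arm $k$ has an explicit critical value $c_k$, independent of the network. If $c>c_k$, the arm is recommended finitely often. If $c<c_k$, it spreads through the network again and again, and every agent explores it as much as it would alone. This determines the asymptotic regret of each agent, almost surely and in expectation. In particular, phases of bounded length remove the whole first-order benefit of collaboration. The same threshold decides whether the asymptotically optimal variant of GosInE attains the Lai–Robbins bound, which was previously known only for polynomially growing phases. Finally, we show that a different recommendation rule is safe even when agents gossip in every time slot.

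## 1 Introduction

Agents who face the same multi-armed bandit can lower their regret by sharing the work of exploration. Chawla, Sankararaman, Ganesh and Shakkottai [1] showed that occasional pairwise exchanges of arm-IDs are enough for this. Their algorithm, GosInE, reduces each agent's regret by a factor of order $N$. In their bound the leading term does not depend on the communication budget, and they argue that a larger budget improves the second-order term.

**Model Overview** - Each agent runs an upper confidence bound (UCB) policy on a small active set of arms. Time is divided into phases. When a phase ends, each agent contacts a random neighbor, learns which arm that neighbor played most in the phase, and inserts that arm into its own active set.

**The Question** - GosInE does not spend a large budget even when it has one. Its $j$-th exchange is delayed until at least time $(1+j)^{1+\varepsilon}$, for a parameter $\varepsilon>0$. Later analyses of this family of algorithms also let the phases grow polynomially [2, 3, 4]. Is this restriction only a convenience for the proofs? How often can these agents talk, and what happens if they talk more often?

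**Key Contributions**:

**1. A sharp threshold** - Phases of length $c\ln\ln t$ preserve the benefit of collaboration as soon as $c$ exceeds an explicit constant $c_2$ (Theorem 1). The constant cannot be lowered. On a fixed instance, agents can therefore communicate $\Theta(T/\ln\ln T)$ times, whereas earlier guarantees allow $T^{1-\Omega(1)}$.

**2. The exact regret below the threshold** - As $c$ decreases, the suboptimal arms become contagious one at a time, and every agent pays the full single-agent price for each contagious arm (Theorem 2). For small $c$, and in particular for bounded phases, each agent has exactly the asymptotic regret of an agent that never communicates.

**3. Asymptotic optimality** - The algorithm of Newton, Ganesh and Reeve [2] attains the Lai–Robbins bound above the threshold and misses it below (Theorem 3). For that algorithm, $2/c_2$ is the Chernoff information between the two best arms.

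**4. A remedy** - If agents recommend the arm with the largest lower confidence bound, they can gossip in every slot at no first-order cost (Theorem 4).

## 2 Problem Setup

**Arms** - There are $K$ Bernoulli arms with means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$ and gaps $\Delta_k=\mu_1-\mu_k$. In every slot, each of $N\ge2$ agents plays one arm and receives an independent reward. Let $T_k^{(i)}(t)$ be the number of plays of arm $k$ by agent $i$ in slots $1,\dots,t$.

**Active Sets** - Agent $i$ has a fixed *sticky set* $\widehat S^{(i)}$, and these sets cover $[K]$. We call $i$ an *owner* of the arms in $\widehat S^{(i)}$. Phase $j\ge1$ consists of slots $A_{j-1}+1,\dots,A_j$, with $A_0=0$, and has length $L_j=A_j-A_{j-1}\ge 1$. During this phase, agent $i$ *holds* the arms of an active set $S_j^{(i)}\supseteq\widehat S^{(i)}$.

**Indices** - Each agent plays a held arm of largest index. Statistics are retained when an arm is dropped. An arm with $n$ samples and empirical mean $x$ has index $\Phi(x,\sqrt{g(t)/n})$ in slot $t$, where
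$$\Phi(x,z)=\sup\{q\ge x:\ d(x,q)\le z^2\}.$$
An unplayed arm has index $+\infty$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, we treat two choices together:

- UCB-$\alpha$, as in [1]: $d(x,q)=(q-x)^2$ and $g(t)=\alpha\ln t$, with any $\alpha>1/2$.
- KL-UCB, as in [2]: $d=\mathrm{kl}$, $q\le1$ and $g(t)=\ln(1+t\ln^2t)$. Here we put $\alpha=1$.

**Recommendations** - At the end of phase $j$, each agent *recommends* the arm it played most in that phase. Agent $i$ contacts an independently chosen agent with law $P(i,\cdot)$ and *receives* that agent's recommendation $O_j^{(i)}$. All ties are broken by fixed rules.

**Update Rules** - We consider two rules.

- *Insert-eliminate* (IE) [1]. The active set contains exactly two non-sticky arms. If $O_j^{(i)}$ is not held, it replaces the non-sticky arm played less in phase $j$.
- *Fast elimination* (FE) [2]. The next active set consists of $\widehat S^{(i)}$, $O_j^{(i)}$ and the agent's own most played arm in phase $j$.

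GosInE is UCB-$\alpha$ with IE. The algorithm AOGB of [2] is KL-UCB with FE.

**Performance Metric** - The regret of agent $i$ is $R_T^{(i)}=\sum_k\Delta_kT_k^{(i)}(T)$. For $k\ge2$, put
$$d_k=d(\mu_k,\mu_1),\qquad r_k=\frac{\alpha\Delta_k}{d_k}.$$
An isolated agent that holds all the arms has regret $(\sum_{k\ge2}r_k+o(1))\ln T$.

## 3 GosInE with Short Phases

### 3.1 Model Assumptions

The following assumptions are in force throughout.

**(A.1)** The gossip matrix $P$ is irreducible.

**(A.2)** The phase lengths satisfy $L_j=j^{o(1)}$, and $L_{j+r}\le C(1+r)L_j$ for some constant $C$ and all $j\ge1$, $r\ge0$. The limit
$$c=\lim_{j\to\infty}\frac{L_j}{\ln\ln A_j}\in[0,\infty]$$
exists.

Examples are constant phases, $L_j=\lceil c\ln\ln(j+2)\rceil$ with $c>0$, and polylogarithmic phases. When $0<c<\infty$, each agent makes $(1+o(1))T/(c\ln\ln T)$ contacts by time $T$.

### 3.2 Regret Guarantee

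For $k\ge2$, let $\theta_k\in(\mu_k,\mu_1)$ be the point where the tangent to $x\mapsto d(x,\mu_1)$ at $\mu_k$ crosses zero. The *critical value* of arm $k$ is
$$c_k=\frac{2}{I_k},\qquad I_k=\mathrm{kl}(\theta_k,\mu_k).$$
For UCB-$\alpha$, we have $\theta_k=(\mu_1+\mu_k)/2$. For KL-UCB, the tangent is $\mathrm{kl}(x,\mu_1)-\mathrm{kl}(x,\mu_k)$, so $I_k$ is the Chernoff information $\min_x\max\{\mathrm{kl}(x,\mu_k),\mathrm{kl}(x,\mu_1)\}$. In both cases $I_k$ is a convex function of $\mu_k$ that vanishes only at $\mu_1$. Hence $c_2\ge c_3\ge\dots\ge c_K$.

Let $S_\infty^{(i)}$ be the random set of arms that agent $i$ holds in all but finitely many phases. It has at most $|\widehat S^{(i)}|+2$ elements.

**Theorem 1.** *Take either index and either update rule. Suppose that $c=\infty$, or that the means are distinct and $c>c_2$. Then, almost surely, suboptimal arms are recommended finitely often. For every agent $i$,*
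$$\frac{R_T^{(i)}}{\ln T}\longrightarrow\sum_{k\in S_\infty^{(i)}\setminus\{1\}}r_k\qquad\text{almost surely and in }L^1.$$
*Under FE, $S_\infty^{(i)}=\widehat S^{(i)}\cup\{1\}$.*

**Theorem 2.** *Take either index with the rule IE. Suppose that the means are distinct and $c\notin\{c_2,\dots,c_K\}$. Let $\mathcal C=\{k\ge2:c<c_k\}$. Then, almost surely, a suboptimal arm is recommended infinitely often if and only if it belongs to $\mathcal C$. For every agent $i$,*
$$\frac{R_T^{(i)}}{\ln T}\longrightarrow\underbrace{\sum_{k\in S_\infty^{(i)}\setminus\{1\}}r_k}_{\text{arms held permanently}}\ +\ \underbrace{\sum_{k\in\mathcal C\setminus S_\infty^{(i)}}r_k}_{\text{cost of frequent gossip}}$$
*almost surely and in $L^1$. If $c<c_K$, the limit is $\sum_{k=2}^Kr_k$, the rate of an isolated agent.*

### 3.3 Discussion

Take the schedule of [1] with $\varepsilon=0$ and a budget of one contact every $L$ slots. The phases eventually have constant length, so $c=0$. For distinct means, Theorem 2 gives
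$$\mathbb E[R_T^{(i)}]\sim\alpha\ln T\sum_{k=2}^K\frac1{\Delta_k}$$
for every agent, every irreducible $P$ and every $L$. For $\varepsilon>0$, the corresponding sum in the bound of [1] has only $\lceil K/N\rceil+1$ terms. Some growth of the phases is therefore necessary.

Since $c_k\to\infty$ as $\mu_k\uparrow\mu_1$, every finite $c$ fails completely on some instances. A schedule satisfying (A.2) is thus safe on all instances if and only if $c=\infty$.

### 3.4 Proof Sketch

An index policy explores in bursts. Once it tries arm $k$, it continues roughly as long as the new rewards average more than $\theta_k$ (see [5]). A burst of length $m$ has probability about $e^{-mI_k}$, and there are $\Theta(\ln t)$ bursts by time $t$. Bursts that can fill half a phase therefore keep occurring when $c<c_k$. A neighbor that receives $k$ has an outdated sample count for it, so it plays $k$ until it has caught up. A vanishing fraction of wrong recommendations thus forces it to do all the exploration it was meant to avoid.

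There are three obstacles to making this precise.

1. Bursts of different arms could interfere with each other and evict the best arm. Lemma 7 shows that, eventually, only one agent-arm pair at a time can be about to start a burst.
2. A burst could straddle two phases and have a majority in neither. Proposition 2 uses the fluctuations of the best arm's index to align enough bursts with the phases.
3. An agent that is already up to date does not relay a recommendation. We show that such an agent becomes a source through its own bursts, which allows an induction along the network.

The proofs are in Appendices A–E.

## 4 The Asymptotically Optimal Variant

For KL-UCB, $\sum_{k\ge2}r_k$ is the Lai–Robbins constant [6]. It bounds the total regret rate of any consistent group from below, even with unlimited communication. Newton, Ganesh and Reeve [2] proved that AOGB attains it when $L_j\asymp j^\theta$ for some $\theta>0$.

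**Theorem 3.** *Take either index with the rule FE. Suppose that the means are distinct, the sticky sets are disjoint, and $P(i,i)=0$ for all $i$. Then*
$$\lim_{T\to\infty}\frac{\sum_i\mathbb E[R_T^{(i)}]}{\ln T}=\sum_{k=2}^Kr_k\quad\text{if }c>c_2,\qquad\liminf_{T\to\infty}\frac{\sum_i\mathbb E[R_T^{(i)}]}{\ln T}>\sum_{k=2}^Kr_k\quad\text{if }c<c_2.$$

## 5 Gossiping in Every Slot

In a short phase, the most played arm may be one that the agent is only testing. The threshold disappears if the recommendation instead reflects all of the agent's evidence.

**Theorem 4.** *Take either index and either update rule, with $L_j=1$ for all $j$. At the end of slot $t$, let agent $i$ recommend, among the arms it has ever played, one that maximizes the empirical mean minus $\sqrt{2\ln t/T_k^{(i)}(t)}$. Then the conclusions of Theorem 1 hold, whether or not the suboptimal means are distinct.*

## 6 Insights

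**1. Regret is not monotone in communication** - Suppose that $K\ge N$, the sticky sets have size $\lceil K/N\rceil$, and the gaps are distinct and comparable. Lowering $c$ from above $c_2$ to below $c_K$ multiplies every agent's regret by a factor of order $N$.

**2. A sparse network gives no protection** - The critical values do not depend on $P$ or $N$. For UCB-$\alpha$, they do not depend on $\alpha$ either.

**3. The most expensive arms spread first** - Both $c_k$ and $r_k$ are largest for the second-best arm. The constant can be large: the means $\mu_1=0.95$ and $\mu_2=0.85$ used in the experiments of [1] give $c_2\approx184$ for UCB-$\alpha$.

## 7 Related Work

Gossip of arm-IDs was introduced in [7] and extended to general networks and budgets in [1]. The closest work to ours is [1] together with its refinement [2]. We borrow from [1] the coupling with rumor spreading used in Lemma 5. Vial, Shakkottai and Srikant [3] study bad recommendations injected by malicious agents, and [4] treats heterogeneous agents. In our setting all agents are honest and face the same instance.

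Boone [5] showed that single-agent index policies make arbitrarily long runs of suboptimal plays. He also identified, for UCB, the random walk with the midpoint $(\mu_1+\mu_k)/2$ that governs these runs. Our Lemma 9 combines this mechanism with the classical Erdős–Rényi argument [8]. Strong laws for single-agent regret, and a related random walk expansion, appear in Fan and Glynn [9]. What is new here is the passage of bursts through the network and its effect on regret.

Zollman [10] observed that denser communication can harm myopic bandit learners, because they stop exploring too early. The loss in this paper has the opposite cause: all agents find the best arm, but they duplicate each other's exploration.

## 8 Conclusions

Recommending the most played arm of a phase preserves the division of exploration when phases are longer than $c_2\ln\ln t$ by a constant factor, and fails to when they are shorter by a constant factor. Our results are asymptotic in $T$ on a fixed instance. They leave open the critical cases $c=c_k$, tied suboptimal means when $c<\infty$, and the exact regret of FE below the threshold.

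## References

[1] R. Chawla, A. Sankararaman, A. Ganesh and S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. AISTATS, 2020. arXiv:2001.05452.

[2] C. Newton, A. Ganesh and H. Reeve. Asymptotic optimality for decentralised bandits. arXiv:2109.09427.

[3] D. Vial, S. Shakkottai and R. Srikant. Robust multi-agent bandits over undirected graphs. arXiv:2203.00076.

[4] R. Chawla, D. Vial, S. Shakkottai and R. Srikant. Collaborative multi-agent heterogeneous multi-armed bandits. arXiv:2305.18784.

[5] V. Boone. The sliding regret in stochastic bandits: discriminating index and randomized policies. arXiv:2311.18437.

[6] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.

[7] A. Sankararaman, A. Ganesh and S. Shakkottai. Social learning in multi agent multi armed bandits. *Proc. ACM Meas. Anal. Comput. Syst.* 3(3), 2019.

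[8] P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.

[9] L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660.

[10] K. Zollman. The communication structure of epistemic communities. *Philosophy of Science* 74, 2007.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Basic Estimates

### A.1 Definitions and Notation

Let $Y_k^{(i)}(n)$ be the reward of agent $i$'s $n$-th play of arm $k$, and let $\bar Y_k^{(i)}(n)$ be the mean of the first $n$ such rewards. These independent sequences, the *tapes*, are drawn in advance. Put
$$V_{k,n}^{(i)}(t)=\Phi\Big(\bar Y_k^{(i)}(n),\sqrt{g(t)/n}\Big),$$
and let $U_1^{(i)}(t)$ be agent $i$'s current index for arm 1, whether or not it holds that arm. For $k\ge2$, define
$$D_{k,n}^{(i)}(t)=U_1^{(i)}(t)-V_{k,n}^{(i)}(t),\qquad G_k^{(i)}(n)=n\,d\big(\bar Y_k^{(i)}(n),\mu_1\big).$$
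We write $D_n$ and $G$ when the pair $(i,k)$ is clear, and set $D_0=-\infty$ and $G(0)=0$. By the strong law, $G(n)\sim d_kn$.

Statements about sample paths hold almost surely, and their implicit constants may depend on the path. Constants in probability bounds are deterministic.

We use the following elementary facts.

- $g(t)\sim\alpha\ln t$ and $g'(t)\sim\alpha/t$.
- $\Phi(x,z)$ is nondecreasing and concave in $z^2$, and $x\le\Phi(x,z)\le x+z$.
- $\Phi$ is smooth near $(\mu_1,0)$ for $z\ge0$, with $\partial_x\Phi=1+O(z)$. To see this, write $d=(q-x)^2h(x,q)$ with $h$ smooth and positive, and apply the implicit function theorem to $(q-x)\sqrt h=z$.

### A.2 Intermediate Lemmas

Let $X_T$ count the suboptimal plays of all agents up to time $T$. Let $Q_T$ count those made by an agent while it holds arm 1.

**Lemma 5.** *Whatever messages are sent, $Q_T\le Q^*+C'\ln T$ for a constant $C'$ and an integrable variable $Q^*$. With the recommendations of Section 2, $X_T=O(\ln^3T)$, and $(X_T/\ln T)_{T\ge2}$ is uniformly integrable.*

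*Proof.* The first claim is a standard argument [11, Chapter 10]. Let $\omega=\Delta_2/3$. Let $h=2g$ for UCB-$\alpha$ and $h=g$ for KL-UCB. Suppose that $V_{1,n}^{(i)}(t)<\mu_1-\omega$. Then $x=\bar Y_1^{(i)}(n)<\mu_1-\omega$, and Pinsker's inequality gives
$$n\,\mathrm{kl}(x,\mu_1)\ge n\,\mathrm{kl}(x,\mu_1-\omega)+2n\omega^2\ge h(t)+2n\omega^2.$$
By the Chernoff bound, this has probability at most $e^{-h(t)-2n\omega^2}$, which is summable over $n$ and $t$. As $V_{1,n}^{(i)}(t)$ is nondecreasing in $t$, the first time $\kappa$ from which all these indices are at least $\mu_1-\omega$ is integrable.

The last $n$ for which some $\bar Y_k^{(i)}(n)$ exceeds $\mu_k+\omega$, call it $\nu$, is also integrable. After time $\kappa$, a holder of arm 1 can play a suboptimal arm with $n>\nu$ samples only if $n\omega^2\le g(t)$. Hence $Q_T\le N\kappa+NK(\nu+1+g(T)/\omega^2)$.

Call a phase *faulty* if some holder of arm 1 plays it in at most half of the slots. The faulty phases completed by time $T$ have total length at most $2Q_T$. In any other phase, every holder of arm 1 keeps it and recommends it. Add a fictitious faulty phase 0, with $L_0=L_1$.

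Start a rumor at a fixed owner of arm 1, and spread it using the contacts at the ends of phases $j+1,j+2,\dots$. Let $\rho_j$ be the number of rounds needed to inform everyone. The $\rho_j$ have a common law with a geometric tail, and $\rho_j$ is independent of whether phase $j$ is faulty.

If some agent lacks arm 1 in phase $l$, and $j$ is the last faulty phase before $l$, then $l\le j+\rho_j$. With $w_j=\rho_j(1+\rho_j)$, assumption (A.2) gives
$$X_T\le Q_T+NC\sum_{j\ge0:\,A_j<T}\mathbf 1\{j\text{ faulty}\}\,L_jw_j.$$
By Borel–Cantelli, $w_j=O(\ln^2j)$, so $X_T=O(\ln^3T)$. For any $w>0$, the sum is at most $w(L_0+2Q_T)$ plus a nonnegative term whose expectation is at most $(L_0+2\mathbb EQ_T)\,\mathbb E(w_0-w)_+$. Letting $w\to\infty$ proves uniform integrability. ∎

**Lemma 6.** *We have $U_1^{(i)}(t)=\mu_1+O(t^{-0.49})$. For every pair $(i,k)$ with $k\ge2$ and all large $t$, the following hold uniformly in $n$.*

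*(a) If $D_n(t)\le t^{-1/2}$, then $G(n)\le g(t)+t^{-1/3}$. If $D_n(t)\ge-t^{-1/2}$, then $G(n)\ge g(t)-t^{-1/3}$.*

*(b) Let $\xi_t$ be agent $i$'s reward minus $\mu_1$ if it plays arm 1 in slot $t$, and $0$ otherwise. For $n\ge1$,*
$$t\,\big(D_n(t+1)-D_n(t)\big)=\xi_t+O\big((\ln t)^{-1/2}\big).$$

*Proof.* Lemma 5 gives $T_1^{(i)}(t)=t-O(\ln^3t)$. The first claim then follows from the law of the iterated logarithm.

(a) Choose $n_0$ such that $\bar Y_k^{(i)}(n)\le(\mu_k+\mu_1)/2$ for $n>n_0$. For $n\le n_0$ and large $t$, we have $V_{k,n}^{(i)}(t)\ge(1+\mu_1)/2$ and $G(n)\le g(t)$, so both implications hold. For $n>n_0$, put $q=U_1^{(i)}(t)\mp t^{-1/2}$. Then $V_{k,n}^{(i)}(t)-q$ has the sign of
$$g(t)-n\,d(\bar Y_k^{(i)}(n),q)=g(t)-G(n)\big(1+O(t^{-0.49})\big),$$
which gives both implications.

(b) In one slot, the two arguments of $\Phi$ in $U_1^{(i)}$ change by $\xi_t/t+O(t^{-1.4})$ and by $O(t^{-1.4})$. Hence $U_1^{(i)}$ changes by $\xi_t/t+O(t^{-1.4})$. By concavity in $z^2$,
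$$0\le V_{k,n}^{(i)}(t+1)-V_{k,n}^{(i)}(t)\le\sqrt{g(t)}\,\Big(\frac{g(t+1)}{g(t)}-1\Big)=O\Big(\frac1{t\sqrt{\ln t}}\Big).\qquad∎$$

## Appendix B: Structural Results

For $k\ge2$, call the pair $(i,k)$ *critical at $t$* if $|D_{k,n}^{(i)}(t)|\le t^{-0.99}$ for some $n\ge1$. This $n$ need not be the agent's current count.

**Lemma 7.** *If the means are distinct, then for all large $t$ at most one pair is critical at $t$.*

*Proof.* Let $H$ be a large power of 2, let $t\in[H,2H)$, and fix a small $\beta>0$. Call $(n,x)$ *admissible for $k$* if $nx$ is an integer, $|x-\mu_k|\le\beta$ and $|nd_k/g(H)-1|\le\beta$. There are $O(\ln^2H)$ admissible choices. By Lemma 6(a), if $(i,k)$ is critical through $n$, then $(n,\bar Y_k^{(i)}(n))$ is admissible.

Each admissible choice defines a deterministic curve $v(t)=\Phi(x,\sqrt{g(t)/n})$, which stays close to $\mu_1$ on $[H,2H]$. Differentiating $n\,d(x,v)=g$ gives
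$$v'=\frac{g'}{g}\cdot\frac{d(x,v)}{\partial_qd(x,v)}.$$
For both indices, $\partial_qd(x,q)/(q-x)$ depends only on $q$. At $(\mu_k,\mu_1)$, the last factor is therefore a fixed positive multiple of $d_k/\Delta_k$. These numbers are distinct, by strict convexity of $d(\cdot,\mu_1)$. For small $\beta$, it follows that $v'=\Omega(1/(H\ln H))$. Moreover, if $v$ and $\tilde v$ belong to different arms, then $v'-\tilde v'$ has constant sign and magnitude $\Omega(1/(H\ln H))$.

Let $E(i,v,t)$ be the event that some $l\in[t-H^{0.01},t]$ satisfies
$$|\bar Y_1^{(i)}(l)-\mu_1|\le\beta\quad\text{and}\quad|V_{1,l}^{(i)}(t)-v(t)|\le H^{-0.99}.$$
For each $l$, this confines a binomial variable to $O(H^{0.01})$ values, each of probability $O(H^{-1/2})$. Hence $\mathbb P(E(i,v,t))=O(H^{-0.48})$. For large $H$, a critical pair $(i,k)$ with curve $v$ forces this event. Two critical pairs can arise in two ways.

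- *Different agents.* Lemma 6 requires $|v(t)-\mu_1|\le H^{-0.48}$, which leaves $O(H^{0.52}\ln H)$ values of $t$. The two events depend on independent tapes, so the total probability is $O(H^{-0.44}\ln H)$.
- *One agent and different arms.* We need $|v(t)-\tilde v(t)|\le2H^{-0.99}$, which leaves $O(H^{0.01}\ln H)$ values of $t$. The total probability is $O(H^{-0.47}\ln H)$.

Sum over the $O(\ln^4H)$ pairs of curves and apply Borel–Cantelli over $H$. ∎

A phase, and each of its slots, is *quiet* if all agents play only arm 1 in that phase. A *storm* is a maximal run of consecutive phases that are not quiet. "Late storms" means all but finitely many storms. We write $t_0$ for the last slot before the storm under discussion.

For $k\ge2$, the pair $(i,k)$ *ignites* a storm if agent $i$ holds $k$ at $t_0$, plays $k$ during the storm, and holds arm 1 at the first such play. A storm is *simple* if:

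- only one suboptimal arm $k$ is played in it;
- all agents hold arm 1 throughout it;
- any agent that holds or receives $k$ in it keeps $k$ through the next quiet phase.

Finally, agent $i$ *keeps up* with arm $k$ if $\liminf_t d_kT_k^{(i)}(t)/g(t)\ge1$.

**Lemma 8.**

*(a) Each late storm lasts $t_0^{o(1)}$ slots and is ignited by some pair. An igniting pair $(i,k)$ is critical at $t_0$ and satisfies $G(T_k^{(i)}(t_0))=g(t_0)+o(1)$.*

*(b) If the means are distinct, each late storm has a unique igniting pair. Under IE the storm is simple. Under FE it is simple provided nobody receives a suboptimal arm in it.*

*(c) Agent $i$ keeps up with every suboptimal arm in $S_\infty^{(i)}$. If $1\in S_\infty^{(i)}$, then $\limsup_t d_kT_k^{(i)}(t)/g(t)\le1$ for every $k\ge2$.*

*Proof.* (a) By Lemma 5 and (A.2), only $O(\ln^3j)$ of the first $2j$ phases are not quiet, and each has length at most $j^{o(1)}$. This bounds the duration. A quiet phase inserts no new arm and leaves arm 1 with everyone, so the first suboptimal play of the storm is an ignition.

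For an igniting pair, put $n=T_k^{(i)}(t_0)$. Then $D_n(t_0)\ge0$, while $D_n\le0$ at the first play of $k$. Lemma 6(b) gives $0\le D_n(t_0)\le t_0^{-1+o(1)}$. Now apply Lemma 6(a).

(b) Uniqueness follows from Lemma 7. Let $k$ be the igniting arm. Under IE, we show by induction that in each phase of the storm everyone holds arm 1 and no arm other than $k$ has been inserted. If this is true up to the current phase, a play of any other suboptimal arm would give a second ignition. So only arms 1 and $k$ are played or recommended. An active set can then change only when an agent that lacks $k$ receives it. That agent played only arm 1 in the phase, so it keeps arm 1. This completes the induction, and also shows that nobody drops $k$.

Under FE, if only arm 1 is received, every active set equals $\widehat S^{(i)}\cup\{1\}$ throughout the storm and the next phase. Uniqueness again gives simplicity.

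(c) There is a quiet slot $s\le t$ with $t-s\le t^{o(1)}$. If $k$ is held at $s$ with count $n$, then $D_n(s)\ge0$, so $G(n)\ge g(t)-o(1)$. Conversely, a holder of arm 1 plays $k$ in slot $t$ from count $n$ only if $D_n(t)\le0$, which forces $G(n)\le g(t)+o(1)$. Both claims follow from $G(n)\sim d_kn$. ∎

## Appendix C: Fluctuations of a Reward Tape

Fix a pair $(i,k)$ with $k\ge2$. For $b>0$, put $m(n)=\lceil b\ln n\rceil$. Given $\gamma>0$, call $n$ a *peak* if
$$G(n')\le G(n)-\gamma\qquad\text{for all }0\le n'\le n+m(n),\ n'\ne n.$$
Two peaks $n<n'$ necessarily satisfy $n'>n+m(n)$ and $G(n')\ge G(n)+\gamma$.

**Lemma 9.**

*(a) If $b>1/I_k$, then $G(n+m(n))\ge G(n)+1$ for all large $n$.*

*(b) If $b<1/I_k$, there is a deterministic $\gamma>0$ such that, for every $\eta\in(0,1)$ and all large $M$, the interval $[M,(1+\eta)M]$ contains at least $M^\gamma$ peaks.*

*Proof.* Let $\lambda=-\partial_xd(\mu_k,\mu_1)>0$, so that $d_k=\lambda(\theta_k-\mu_k)$. Since $\bar Y(n)=\mu_k+O(n^{-0.4})$, a first-order expansion of $(n,s)\mapsto n\,d(s/n,\mu_1)$ gives
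$$G(n+1)-G(n)=\lambda\big(\theta_k-Y(n+1)\big)+O(n^{-0.4}).\tag{1}$$

(a) Choose $\theta\in(\mu_k,\theta_k)$ with $b\,\mathrm{kl}(\theta,\mu_k)>1$. By the Chernoff bound and Borel–Cantelli, the $m(n)$ rewards after position $n$ have mean at most $\theta$ for all large $n$. Summing (1) shows that $G(n+m(n))-G(n)\to\infty$.

(b) Choose $\theta\in(\theta_k,1)$ with $u:=b\,\mathrm{kl}(\theta,\mu_k)<1$. Call a block of $m(2M)$ rewards *lucky* if all its initial segments have mean at least $\theta$. Any block with mean at least $\theta$ has a lucky cyclic shift, obtained by starting just after a minimum of the partial sums of $Y-\theta$. By Cramér's theorem, a block is therefore lucky with probability at least $M^{-u-o(1)}$.

Let $v$ range over the multiples of $\ln^2M$ in $[(1+\eta/3)d_kM,(1+2\eta/3)d_kM]$, and let $\nu_v$ be the first $n$ with $G(n)\ge v$. Convexity gives
$$G(n+1)-G(n)\le\max\{d(0,\mu_1),d(1,\mu_1)\},$$
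so successive $\nu_v$ differ by more than $m(2M)+1$ for large $M$.

Say that $v$ *succeeds* if $Y(\nu_v+1)=0$ and the block that follows this reward is lucky. By the strong Markov property, these $M^{1-o(1)}$ events are independent. The Chernoff bound and Borel–Cantelli give at least $M^{1-u-o(1)}$ successes for all large $M$. It suffices to have this for rational $\eta$.

Take $\gamma<\min\{1-u,\ \lambda\theta_k,\ \lambda(\theta-\theta_k)\}$. For a successful $v$, equation (1) shows that $\nu_v+1$ is a peak. It lies in $[M,(1+\eta)M]$ because $G(n)\sim d_kn$. ∎

## Appendix D: Containment and Transmission

**Proposition 1.** *If $c=\infty$, no late storm contains a recommendation of a suboptimal arm. If the means are distinct and $c>c_k$, the same holds for late storms whose igniting arm is $k$.*

*Proof.* Suppose that phase $j$ is the first phase of a late storm with such a recommendation. Until the end of phase $j$, everyone holds arm 1 and no suboptimal arm has been inserted. Hence every pair $(i,k')$, $k'\ge2$, that has been played by then ignites the storm.

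The initial count $n$ of such a pair satisfies $G(n)=g(t_0)+o(1)$, so $\ln n\sim\ln\ln A_j$. Take any $b>1/I_{k'}$. By Lemmas 9(a) and 6(a), $D_{n+m(n)}(t)>0$ throughout the storm. So agent $i$ plays $k'$ at most $(1/I_{k'}+o(1))\ln\ln A_j$ times in phase $j$.

If $c=\infty$, these plays total $o(L_j)$. In the second case there is only one igniting pair, and its plays number fewer than $L_j/2$. Either way, every agent plays arm 1 in a majority of the slots of phase $j$, which is a contradiction. ∎

**Proposition 2.** *Suppose that the means are distinct, $c<c_k$ and $P(i',i)>0$. Suppose also that the rule is IE or that $i$ owns $k$. Fix $0<a<a'<1$, and let $t_1$ be the first slot with $g(t_1)\ge ag(T)$. Almost surely on the event that $i$ keeps up with $k$, the following holds for all large $T$:*

*If $T_k^{(i)}(2t_1)\le a'g(T)/d_k$ and all storms inside $[t_1,T)$ are simple, then $i'$ receives $k$ in one of these storms.*

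*Proof.* Choose $b<1/I_k$ and $\delta\in(0,1)$ with $c<2(1-\delta)b$. Choose $a''>a'$ and $\eta\in(0,1)$ with $(1+\eta)a''<1$, and put $M=\lceil a''g(T)/d_k\rceil$. Consider a peak $n\in[M,(1+\eta)M]$ of the pair $(i,k)$, and write $m=m(n)$. Define
$$\zeta=\zeta_n=\min\{t\ge n:\ i\text{ holds }k\text{ in slot }t\text{ and }tD_n(t)\le\sqrt m\}.$$

**Step 1: locating $\zeta$.** Agent $i$ makes its $(n+1)$-st play of $k$ after time $2t_1$. Since it keeps up, this happens at a time when $g\le(1+o(1))d_kn$. The play therefore lies in a storm inside $[t_1,T)$. That storm is simple, so $D_n\le0$ at that slot, and $\zeta$ is no later than this play.

Lemma 6(a) also gives $g(\zeta)\ge G(n)-o(1)$. Hence $g(\zeta)\sim d_kn$. It follows that all storms meeting $[\zeta/2,2\zeta]$ lie inside $[t_1,T)$, and that the phases meeting this interval have length less than $2(1-\delta)b\ln M$. The definition of a peak and Lemma 6(a) give
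$$D_{n'}(t)<0\qquad\text{for all }t\ge\zeta\text{ and all }n'\le n+m,\ n'\ne n.\tag{2}$$

Call the peak *good* if plays $n+1,\dots,n+m$ belong to one uninterrupted run of plays of $k$, and this run fills more than half of some phase.

**Step 2: the peak is good if $i$ did not hold $k$ in slot $\zeta-1$.** In this case $\zeta$ starts a phase, and the preceding phase belongs to a simple storm with arm $k$. Its igniter holds $k$ throughout, so it is not $i$. By Lemma 7, $(i,k)$ is not critical at that storm's $t_0$.

Lemma 6(b) gives $D_n(t_0)\le t_0^{-1+o(1)}$, so we must have $D_n(t_0)<-t_0^{-0.99}$. Applying Lemma 6(b) again, $D_n<0$ on $[\zeta,\zeta+2n]$. Together with (2), this shows that $k$ beats arm 1 in every slot from $\zeta$ until its count exceeds $n+m$. The simple storm therefore continues, and $i$ plays $k$ in all these slots. The run starts with a phase and has length at least $m$, so the peak is good.

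**Step 3: the case where $i$ held $k$ in slot $\zeta-1$.** Minimality of $\zeta$ and Lemma 6(b) give
$$\zeta D_n(\zeta)=\sqrt m+O(1),\qquad\text{and hence}\qquad g(\zeta)=G(n)+o(1).\tag{3}$$
By Lemma 6(b), the pair $(i,k)$ is critical at the $t_0$ of any storm that meets $[\zeta,\zeta+3m]$. By Lemma 7, it is the igniter of that storm. So throughout this interval, $i$ holds $k$ and plays only arms 1 and $k$.

The count of $k$ just before slot $\zeta$ equals $n$. Otherwise, by (2), slot $\zeta$ would lie in a storm ignited by $(i,k)$ from a count $n'<n$. Lemma 8(a) and (3) would then give $G(n')=G(n)+o(1)$, which is impossible at a peak.

Let $s$ be the first slot in $[\zeta+m,\zeta+3m]$ that starts a phase. Let $W_r$ be the sum of $Y-\mu_1$ over the first $r$ entries of agent $i$'s tape for arm 1 that are unread at the start of slot $\zeta$. Define
$$E_n=\Big\{W_r\ge-\tfrac12\sqrt m\ \text{ for all }r\le s-\zeta-\delta m,\quad W_{s-\zeta}\le-2\sqrt m\Big\}.$$
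For $r\le3m$, as long as $i$ has played only arm 1 since $\zeta$, Lemma 6(b) and (3) give
$$\zeta D_n(\zeta+r)=\sqrt m+W_r+O(1).$$
On $E_n$, the next play of $k$ therefore falls in $[s-\delta m,s]$. By (2), it is followed immediately by $m$ more. This run covers the first $(1-\delta)m$ slots from $s$, so the peak is good.

**Step 4: many peaks are good.** Let $\mathcal F_t$ be generated by all tapes of suboptimal arms and by the history before the plays of slot $t$. The peaks are known from the start, and each $\zeta_n$ is a stopping time. Define $E_n$ whenever $\zeta_n<\infty$, taking $s=\zeta+3m$ if no phase starts in the required interval.

There is a constant $p>0$ such that $\mathbb P(E_n\mid\mathcal F_{\zeta_n})\ge p$ for all large $n$. Indeed, by Donsker's theorem, $|W_r|$ stays below $\sqrt m/2$ up to $r=\lfloor s-\zeta-\delta m\rfloor$ with probability bounded away from zero. By the central limit theorem, the remaining $\lceil\delta m\rceil$ independent increments sum to at most $-3\sqrt m$ with probability bounded away from zero.

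Take $R=\lceil\ln^2M\rceil$ consecutive peaks $n_1<\dots<n_R$ in $[M,2M]$. Let $B_r$ be the event that $\zeta_{n_1}<\dots<\zeta_{n_r}<\infty$ and that, for each $l<r$, the event $E_{n_l}$ fails and the tape entries it involves are read before $\zeta_{n_{l+1}}$. Then $B_r\in\mathcal F_{\zeta_{n_r}}$ and $B_{r+1}\subseteq B_r\setminus E_{n_r}$. Hence $\mathbb P(B_R)\le(1-p)^{R-1}$. There are at most $M+1$ such groups of peaks. By Borel–Cantelli, $B_R$ occurs for none of them once $M$ is large.

Suppose that $R$ consecutive peaks in $[M,(1+\eta)M]$ all fail to be good. They all fall under Step 3, and all their events $E_n$ fail. By (3), successive values of $g(\zeta_n)$ differ by at least $\gamma-o(1)$, so successive $\zeta_n$ differ by a factor bounded away from 1. By Lemma 5, the relevant tape entries are read in between. Thus $B_R$ occurs, which is a contradiction. Lemma 9(b) now gives at least $\lfloor M^\gamma/R\rfloor$ good peaks.

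**Step 5: a recommendation is heard.** The blocks of plays $(n,n+m(n)]$ of distinct peaks are disjoint. A maximal run that contains $\ell\ge1$ good blocks has length at least $\ell b\ln M$. It therefore has a majority in at least $\max\{1,\ell/2-2\}\ge\ell/6$ phases. Hence $i$ recommends $k$ at least $M^{\gamma/2}$ times in storms inside $[t_1,T)$.

List in order all the phases in which $i$ recommends $k$. Each recommendation is determined before the contacts of its phase are drawn. So the indicators that $i'$ contacts $i$ in the listed phases form an initial segment of an i.i.d. Bernoulli sequence with parameter $P(i',i)$. By time $T$, the list has at most $X_T=O(M^3)$ entries, and the longest run of failures among them has length $O(\ln M)$. Therefore $i'$ receives $k$ in a storm inside $[t_1,T)$. ∎

## Appendix E: Proofs of the Theorems

**Proof of Theorem 1.** By Proposition 1 and $c_2=\max_kc_k$, eventually only arm 1 is recommended. From then on everyone holds it. Under IE, the active sets stop changing. Under FE, they equal $\widehat S^{(i)}\cup\{1\}$ after the next quiet phase.

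Arms outside $S_\infty^{(i)}$ are thus played finitely often by agent $i$. For the suboptimal arms in $S_\infty^{(i)}$, Lemma 8(c) gives $T_k^{(i)}(T)\sim g(T)/d_k$. This proves almost sure convergence, and Lemma 5 gives convergence in $L^1$. ∎

**Proof of Theorem 2.** By Lemma 8(b), all late storms are simple. Hence $1\in S_\infty^{(i)}$ for every $i$, and Lemma 8(c) gives
$$T_k^{(i)}(T)\le(1+o(1))\,g(T)/d_k\qquad\text{for all }i\text{ and all }k\ge2.\tag{4}$$

Suppose that $c>c_k$. In a simple storm, arm $k$ can be recommended only if it is the igniting arm. By Proposition 1, it is therefore recommended finitely often. Each agent eventually holds it forever or never holds it again. In the first case the agent keeps up with $k$. In the second it plays $k$ finitely often.

Suppose that $c<c_k$. An owner of $k$ keeps up with it. Let $i$ keep up with $k$, and let $P(i',i)>0$. By (4), the hypotheses of Proposition 2 hold for all rational $0<a<a'<1$ and all large $T$. So $i'$ receives $k$ in a simple storm inside $[t_1,T)$. In particular, $k$ is recommended infinitely often.

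In the slot after that storm, $i'$ still holds $k$ and plays arm 1. By Lemma 6(a), its count $n$ satisfies $G_k^{(i')}(n)\ge ag(T)-o(1)$. Letting $a\uparrow1$ shows that $i'$ keeps up with $k$. By (A.1), every agent does.

Combining the two cases with (4) gives the almost sure limit. Lemma 5 gives convergence in $L^1$. ∎

**Proof of Theorem 3.** The case $c>c_2$ follows from Theorem 1, so let $c<c_2$. Call a suboptimal arm *foreign* to an agent that does not own it. By Lemma 8(c) and Fatou's lemma, plays by owners contribute at least $(\sum_kr_k-o(1))\ln T$ to the expected total regret. We show that foreign plays contribute $\Omega(\ln T)$.

Let $i$ own arm 2, and take $a'=1/2$. Lemma 5 gives $\mathbb EX_t=O(\ln t)$. By Markov's inequality, we can choose $a<1/2$ so small that the event
$$T_2^{(i)}(2t_1)\le\frac{g(T)}{2d_2}$$
has probability at least $1/2$ for large $T$. We claim that, on this event and for large $T$, some agent has played some foreign arm $k$ more than $ag(T)/(2d_k)$ times by time $T$.

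Suppose not. Then throughout $[t_1,T]$, all foreign indices exceed $\mu_1$ by a positive constant. All other indices are at most $\mu_1+o(1)$, since owners keep up. An agent that holds a foreign arm during a storm inside $[t_1,T)$ then plays only foreign arms and retains one of them after each phase. That storm could not end before $T$. Hence nobody holds or receives a foreign arm in a storm inside $[t_1,T)$.

Any suboptimal arm recommended in such a storm is therefore owned by its sender. It would be foreign to the receiver, because the sticky sets are disjoint and $P$ has zero diagonal. So only arm 1 is received, and these storms are simple by Lemma 8(b). Proposition 2 then says that some agent receives arm 2 in one of them. This contradiction proves the claim.

Foreign plays thus contribute at least $(\frac a4\min_kr_k-o(1))\ln T$ in expectation. ∎

**Proof of Theorem 4.** Let $\kappa$ be the last $t$ such that
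$$|\bar Y_k^{(i)}(n)-\mu_k|>\sqrt{2\ln t/n}\qquad\text{for some }i,\ k\text{ and }n\le t.$$
For a given $t$, Hoeffding's inequality bounds the probability of this event by $2NKt^{-3}$. Hence $\mathbb E\kappa<\infty$. For $t>\kappa$, any agent with $T_1^{(i)}(t)>8\ln t/\Delta_2^2$ recommends arm 1.

Let $\sigma_i$ be the last slot in which $i$ recommends a suboptimal arm. An owner of arm 1 has $T_1^{(i)}(t)\ge t-Q_t$, so its $\sigma_i$ is integrable by the first part of Lemma 5.

Suppose that $\sigma_i$ is integrable and $p=P(i',i)>0$. Let $\kappa'$ be the last $t$ such that $i'$ contacts $i$ in fewer than $pt/4$ slots of $(t/2,t)$. By Hoeffding's inequality, $\kappa'$ is integrable. For $t>\max\{\kappa',2\sigma_i\}$, agent $i'$ has held arm 1 in at least $pt/4$ slots, so
$$T_1^{(i')}(t)\ge pt/4-Q^*-C'\ln t.$$
Therefore $\sigma_{i'}$ is at most $\kappa+\kappa'+2\sigma_i+8Q^*/p$ plus a deterministic constant. By (A.1), $\sigma=\max_i\sigma_i$ is integrable.

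After slot $\sigma+1$ everyone holds arm 1, so $X_T\le Q_T+N(\sigma+1)$. This gives the remaining conclusions of Lemma 5. Lemmas 6 and 8(c) use only these conclusions and the index rule. The proof of Theorem 1 now applies from the time at which only arm 1 is recommended. ∎
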